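\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{Truthful Crowdsensing Auctions with a Public Cost Range:\\
A Payment Bound That Is Order-Optimal Unless NP $\subseteq$ BPP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a crowdsensing platform must pay to meet its accuracy requirements through a truthful polynomial-time auction. Costs are private and lie in a public range $[1,\delta]$, and each user can execute at most $\theta$ tasks. The LEPA auction of Zhang, He, Zhang and Chen has a payment bound with factor $2\delta\theta dH_d$, where $d$ is the total demand. We give an auction, truthful in expectation, whose expected payment is at most
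\[
(1+o(1))\,\frac{\delta-1}{\ln\delta}\,\ln(e\delta\theta)
\]
times the optimal cost as $\delta\theta\to\infty$. For $\theta\ge\delta\ge2$, this also improves the guarantee $\delta H_\theta$ of the greedy auction with capped payments by a factor of order $\ln\delta$. A deterministic auction attains the same order for all $\delta,\theta$, and the same leading constant as $\delta\to\infty$. Both auctions take the users' capabilities as known. A third, randomized, auction matches the deterministic one when users may hide capabilities. Unless NP $\subseteq$ BPP, the bound is optimal up to an absolute constant for every fixed $\delta$ and $\theta$, and its leading constant cannot be lowered uniformly in $\delta$ and $\theta$. Long-term participation requirements can be met exactly by adding $\delta$ to the ratio.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
In privacy-preserving crowdsensing, a Fusion Center (FC) buys noisy measurements from Participatory Users (PUs) and averages them. A task reaches its target accuracy once enough PUs report on it. In every time slot, FC therefore has to buy a set multicover from strategic sellers.

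Zhang et al.\ \cite{lepa} designed the LEPA auction for this problem. It selects PUs greedily, pays critical bids, and uses virtual queues to keep PUs engaged. Their main result \cite[Theorem 7]{lepa} is
\begin{equation}\label{eq:lepa}
P\le 2\delta\theta dH_d\,(P^*+mn).
\end{equation}
Here $P$ and $P^*$ are the achieved and optimal queue-adjusted payments in a slot, $n$ is the number of PUs, and $m$ is the largest queue credit. Further, $\theta$ is the largest number of tasks of a PU, $d$ is the total demand, $H_d$ is the harmonic number, and $\delta$ measures the spread of the bids.

Part of this factor is easy to remove when costs are known to lie in $[1,\delta]$. The greedy multicover costs at most $H_\theta$ times the optimum \cite{rv}, so capping critical payments at $\delta$ gives the ratio $\delta H_\theta$. This is the natural bound to beat, and each of its two factors is needed separately. Truthfulness costs a factor of order $\delta$ even for one task. Polynomial time costs a factor of about $\ln\theta$ even for known costs, unless P $=$ NP \cite{trevisan}.

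We show that the two losses do not simply multiply. The reason is that a PU commands a high price only if she is hard to replace. In a covering program with exponential penalties, a PU whose replacement is $K$ times as expensive as she is must occupy about $\ln K$ units of the fractional solution. Hence only few PUs can command the top price.

\subsection{Summary of Main Contributions}
Throughout, costs lie in a public range $[1,\delta]$. Let $\kappa(t)=(t-1)/\ln t$, with $\kappa(1)=1$, and put
\[
\kappa=\kappa(\delta),\qquad \Lambda=\kappa\ln(e\delta\theta).
\]
The inequalities $\ln\delta\le\delta-1\le\delta\ln\delta$ give $\delta\le\kappa\ln(e\delta)\le2\delta$, and so
\begin{equation}\label{eq:Lambda}
\delta\Big(1+\frac{\ln\theta}{\ln(e\delta)}\Big)\le\Lambda\le2\delta\Big(1+\frac{\ln\theta}{\ln(e\delta)}\Big).
\end{equation}
Our results are the following.
\begin{itemize}
\item For known capabilities, we give a polynomial-time auction that is truthful in expectation and has payment ratio $(1+o(1))\Lambda$ as $\delta\theta\to\infty$. This is below $\delta H_\theta$ for every fixed $\delta>1$ and large $\theta$. The coefficient of $\ln\theta$ falls from $2$ to about $1.44$ at $\delta=2$, and from $10$ to about $3.91$ at $\delta=10$.
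\item We give a deterministic truthful auction for known capabilities, and an auction that is truthful in expectation when PUs may also under-report capabilities. Both run in polynomial time and have ratio $O(\Lambda)$, and $(1+o(1))\Lambda$ as $\delta\to\infty$.
\item Unless NP $\subseteq$ BPP, every polynomial-time auction that is truthful and individually rational, even only in expectation, has ratio $\Omega(\Lambda)$ for every fixed $\delta$ and $\theta$. Under the same assumption, no such auction achieves a constant less than $1$ times $\Lambda$ for all $\theta$ and all large $\delta$.
\item Each of our ratios $\rho$ can replace the factor $2\delta\theta dH_d$ in \eqref{eq:lepa}. Over a whole horizon with exact participation requirements, the payment is at most $\rho+\delta$ times the offline optimal cost. For the randomized auctions these bounds hold in expectation.
\end{itemize}

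One difference from \cite{lepa} should be kept in mind. There, $\delta$ is a ratio of queue-adjusted bids that occur in the run. Our $\delta$ is the worst-case value of that ratio over the public range when the queues are empty. On an instance whose bids are far more concentrated than the public range, our bound need not be the smaller one.

\subsection{Organization of This Paper}
Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} states the problem. Section \ref{sec:mech} describes the auctions, which Section \ref{sec:analysis} analyzes. Section \ref{sec:limits} gives the lower bounds and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}
Greedy reverse auctions for covering tasks in crowdsensing were analyzed by Jin et al.\ \cite{jin}, and \cite{lepa} builds on that analysis. Gao et al.\ \cite{gao} studied long-term participation through virtual queues.

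A second line of work studies overpayment in procurement. Calinescu \cite{calinescu} bounded the payments of the greedy set cover auction. Frugality ratios \cite{at02,kkt,egg,cegp,ksm} compare the payment with a second-best solution or with a first-price equilibrium, and allow unbounded costs. Minooei and Swamy \cite{ms} minimize the expected payment under a given prior. Our benchmark is the optimal cost itself, and we use no prior. For this benchmark and a public cost range, we know of no earlier polynomial-time guarantee of smaller order than $\delta H_\theta$.

We use several known techniques. Optimizing a convex objective that anticipates Poisson rounding is an idea of Dughmi, Roughgarden and Yan \cite{dry}. Our rounding adapts the rounding with alteration of \cite{ss,cq}. Prescribed winning probabilities are realized by the decomposition of Carr and Vempala \cite{cv}, as in Lavi and Swamy \cite{ls}, and the first payment rule is a form of the one-parameter rule \cite{at01}. In the lower bounds, exposing overpayment through large teams and random costs goes back to \cite{at02,ess}. The hardness lemma combines biased long codes \cite{dgkr}, the analysis of 2-to-1 constraints in \cite{dmr}, and random sparsification \cite{trevisan,aks}. What we add is a replacement bound for the penalized program, its use to control payments, and the lower bounds on payments that match it.

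\section{Problem Formulation}\label{sec:model}
\subsection{System Overview}
There is a set $\mathcal U$ of $n$ PUs and a set of tasks. In a given slot, PU $i$ can execute the tasks in $\Gamma_i$, where $|\Gamma_i|\le\theta$ for a public integer $\theta\ge1$. Let $N_j=\{i:j\in\Gamma_i\}$. As in \cite{lepa}, the privacy level $\epsilon$ and the accuracy target of task $j$ determine a demand $r_j$, which we round up to a positive integer. A set $S\subseteq\mathcal U$ is \emph{feasible} if $|S\cap N_j|\ge r_j$ for all $j$. We assume that $\mathcal U$ is feasible. For a vector $w$ we write $w(S)=\sum_{i\in S}w_i$.

\subsection{Auction Model}
A selected PU incurs the private cost $c_i=c_i^s+\epsilon c_i^p$, the sum of her sensing and privacy costs. After scaling, $c_i\in[1,\delta]$ for a public rational $\delta$. She bids $b_i\in[1,\delta]$. FC selects a feasible set $S$, with probability one, and pays $p_i$ to each $i\in S$. A winner has utility $p_i-c_i$ and a loser has utility $0$.

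Capabilities are \emph{known} if FC knows each $\Gamma_i$. They are \emph{self-reported} if PU $i$ may declare any subset of $\Gamma_i$, her cost being unchanged.

\subsection{Design Objective}
\begin{definition}[Truthfulness and Individual Rationality]
An auction is truthful if the true report maximizes each PU's utility for all reports of the others. It is individually rational if the true report gives nonnegative utility. For a randomized auction, both refer to expected utility unless stated otherwise.
\end{definition}

\begin{definition}[Payment Ratio]
Let $\OPT=\min\{c(S):S\text{ feasible}\}$. An auction has ratio $\rho$ if $\E\sum_{i\in S}p_i\le\rho\,\OPT$ on every instance under true reports.
\end{definition}

\begin{definition}[Long-term Participation]
Given $D\in[0,1]$, every PU must be selected in at least $DT$ of the $T$ slots.
\end{definition}

When $D>0$, some upper limit on the bids is unavoidable. A PU who always bids $B$ must still be selected, and individual rationality then pays her at least $B$. If $B$ could be arbitrarily large, no auction would be truthful.

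Sampling from an explicit rational distribution is counted as a polynomial-time step.

\section{Incentive Mechanism}\label{sec:mech}
We first define one linear program and one rounding procedure. All three auctions are built from them.

\subsection{Mathematical Formulation}
Fix an integer $\lambda$ and rationals $\xi,\eta$ with
\[
2\le\lambda-\ln(\delta\theta)\le4,\qquad \xi=\lambda^{-2}\le\tfrac14,\qquad 3\le\eta-\ln(\delta\theta/\xi^2)\le4 .
\]
Thus $\eta=\ln(\delta\theta)+O(\ln\lambda)$.

Let $\phi$ be the continuous function that vanishes on $(-\infty,0]$ and has slope $(\xi/\theta)E_a$ on $(a\xi,(a+1)\xi)$ for $a=0,1,\dots$. Here $E_a$ is a fixed rational in $[e^{a\xi},e^{(a+1)\xi}]$. Then $\phi$ is convex, and both of its one-sided derivatives satisfy
\begin{equation}\label{eq:phi}
(\xi/\theta)e^{z-\xi}\le\phi'(z)\le(\xi/\theta)e^{z+\xi}\qquad(z>0).
\end{equation}
Give each PU an \emph{intensity} $x_i$, and define the \emph{deficit} of task $j$ as $z_j(x)=\eta r_j-\sum_{i\in N_j}x_i$.

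\medskip\noindent\textbf{Problem $\LP(w)$.} For weights $w\in[1,\delta]^n$,
\[
\min\ \sum_i w_ix_i+\sum_j\phi(z_j(x))\qquad\text{s.t. } x\in[0,\eta]^n .
\]

To measure how hard PU $i$ is to replace, define for every real $s$, including negative $s$,
\[
G_i(s)=\min\Big\{\sum_{l\ne i}w_lx_l+\sum_j\phi(z_j(x)) : x_i=s,\ x_l\in[0,\eta]\text{ for }l\neq i\Big\}.
\]
This function is convex and nonincreasing, and it does not depend on $w_i$. If $x$ is optimal for $\LP(w)$, then $x_i$ minimizes $G_i(s)+w_is$ over $[0,\eta]$.

\begin{lemma}\label{lem:lp}
Let $x$ be optimal for $\LP(w)$, and let $z_j^+=\max\{z_j(x),0\}$.
\begin{enumerate}
\item[(a)] $\sum_iw_ix_i\le\eta\,w(O)$ for every feasible set $O$.
\item[(b)] If $x_i<\eta$, then $\sum_{j\in\Gamma_i}e^{z_j^+}\le e^{2\xi}w_i\theta/\xi$.
\item[(c)] If $x_i<\eta$, then $G_i(x_i-h)-G_i(x_i)\le e^{3\xi}w_i(e^h-1)$ for all $h\ge0$.
\end{enumerate}
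\end{lemma}
The proof is in Appendix \ref{app:lp}. Part (c) is the replacement bound.

\subsection{Winner Selection}
Let $\psi$ be continuous, with $\psi(0)=0$ and slope $(1+\xi)^{-a}$ on $(a\xi,(a+1)\xi)$. Then
\begin{equation}\label{eq:psi}
1-e^{-s}\le\psi(s)\le(1+\xi)(1-e^{-s})\qquad(s\ge0).
\end{equation}
The left inequality follows by comparing slopes. The right one holds at grid points, where $\psi(a\xi)=(1+\xi)(1-(1+\xi)^{-a})$, and between them by concavity of its right side. Put
\[
\pi(s)=\min\{1,\ \psi(s)+\xi s\}.
\]
This function is nondecreasing and piecewise linear, with slope at most $1+\xi$. It equals $1$ for $s\ge\ln(1/\xi)$.

\begin{lemma}\label{lem:round}
Let $x$ be optimal for $\LP(w)$.
\begin{enumerate}
\item[(a)] Given rational $\omega\ge0$, a deterministic polynomial-time algorithm finds a feasible set $S\subseteq\{i:x_i>0\}$ with $\omega(S)\le\sum_i\omega_i\pi(x_i)$.
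\item[(b)] Given rationals $y_i\in[\pi(x_i),1]$, one can sample in polynomial time a set $S$ that is always feasible and satisfies $\Pr[i\in S]=y_i$ for all $i$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:round}.

\subsection{Auction Design}
\noindent\textbf{Auction 1 (randomized, known capabilities).}
\begin{enumerate}
\item Compute an optimal solution $x$ of $\LP(b)$.
\item Sample a feasible set $S$ with $\Pr[i\in S]=\pi(x_i)$.
\item Pay each winner $R_i(x_i)/\pi(x_i)$, where
$R_i(s)=\int_0^s\min\{-G_i'(t),\delta\}\,\pi'(t)\,dt$.
\end{enumerate}

For the second auction, fix a deterministic LP solver. Let $C(w)$ be the set obtained by solving $\LP(w)$ and applying Lemma \ref{lem:round}(a) with $\omega=w$. Let $w^{i\to a}$ denote $w$ with its $i$th entry replaced by $a$.

\medskip\noindent\textbf{Auction 2 (deterministic, known capabilities).} If $\delta<10^4$, select $C(1,\dots,1)$ and pay each winner $\delta$. Otherwise fix a rational $K\in[\delta/\ln^2\delta,\,2\delta/\ln^2\delta]$, so that $\sqrt\delta\le K\le\delta$, and proceed as follows.
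\begin{enumerate}
\item Set $w_i=1$ if $b_i\le K$, and $w_i=K$ otherwise.
\item Offer PU $i$ the price
\[
t_i=\begin{cases}\delta&\text{if } i\in C(w^{i\to K}),\\ K&\text{if } i\in C(w^{i\to1})\setminus C(w^{i\to K}),\\ 0&\text{otherwise.}\end{cases}
\]
\item Select $S=\{i:b_i\le t_i\}$ and pay each winner $t_i$.
\end{enumerate}
The set $S$ is feasible because it contains $C(w)$. Indeed, let $i\in C(w)$. If $b_i>K$, then $w=w^{i\to K}$ and $t_i=\delta$. If $b_i\le K$, then $w=w^{i\to1}$ and $t_i\ge K$.

\medskip\noindent\textbf{Auction 3 (randomized, self-reported capabilities).} Fix an integer $\ell\in[1+\ln\delta,3+\ln\delta]$ and put $M=(1+1/\ell)\delta$.
\begin{enumerate}
\item Compute an optimal solution $x$ of $\LP(b)$ for the reported capabilities.
\item For $y\in[0,1]$, let $Q_i(y)=(1+\xi)\big[G_i(0)-G_i(y/(1+\xi))\big]$. Put
\[
y_i^*=\min\{1,(1+\xi)x_i\},\quad y_i^\circ=\max\{y\in[0,1]:Q_i(y)\ge My\},\quad y_i=\max\{y_i^*,y_i^\circ\}.
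\]
\item Sample a feasible set $S$ with $\Pr[i\in S]=y_i$. This is possible since $y_i^*\ge\pi(x_i)$.
\item Pay each winner $\min\{M,Q_i(y_i)/y_i\}$.
\end{enumerate}
If false reports leave no feasible set, Step 3 selects the PUs independently with the same probabilities.

\subsection{Long-term Participation}
Each auction can be run with a \emph{forced set} $F$ that is fixed before the bids arrive. The members of $F$ are selected in any case and are paid $\delta$ in place of their auction payment. We use two choices of $F$.
\begin{itemize}
\item \emph{Queue rule.} Given the backlogs $q_i\ge0$ and the parameter $\gamma>0$ of \cite{lepa}, take $F=\{i:q_i/\gamma\ge\delta\}$.
\item \emph{Schedule rule.} In slot $t=1,2,\dots$, take $F=\mathcal U$ if $\lceil Dt\rceil>\lceil D(t-1)\rceil$, and $F=\emptyset$ otherwise.
\end{itemize}

\section{Theoretical Analysis}\label{sec:analysis}
We establish truthfulness, individual rationality and polynomial running time, and then bound the payment.

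\begin{theorem}[Truthfulness]\label{thm:truth}
With known capabilities, Auction 1 is truthful in expectation and Auction 2 is truthful. With self-reported capabilities, Auction 3 is truthful in expectation.
\end{theorem}
\begin{proof}
\emph{Auction 1.} The function $G_i$ does not depend on $b_i$. A bid that leads to intensity $s\in[0,\eta]$ gives expected utility
\[
\int_0^s\big(\min\{-G_i'(t),\delta\}-c_i\big)\pi'(t)\,dt .
\]
Under the true bid, $x_i$ minimizes $G_i(s)+c_is$ on $[0,\eta]$. So, almost everywhere, $-G_i'\ge c_i$ on $(0,x_i)$ and $-G_i'\le c_i$ on $(x_i,\eta)$. Since $c_i\le\delta$, the integral is largest at $s=x_i$.

\emph{Auction 2.} The offer $t_i$ does not depend on $b_i$.

\emph{Auction 3.} Whatever she reports, PU $i$ wins with some probability $y$ and receives $\min\{My,Q_i(y)\}$ in expectation. The function $Q_i$ does not depend on $b_i$. Shrinking her reported set leaves $G_i(0)$ unchanged and cannot decrease $G_i(s)$ for $s\ge0$, so it cannot increase $Q_i$. It therefore suffices to show that, under the true report, $y_i$ maximizes $\min\{My,Q_i(y)\}-c_iy$ on $[0,1]$.

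Since $Q_i$ is concave with $Q_i(0)=0$, this continuous objective equals $(M-c_i)y$ on $[0,y_i^\circ]$ and $Q_i(y)-c_iy$ on $(y_i^\circ,1]$. The first expression is increasing. The second is concave, and its maximum over $[0,1]$ is attained at $y_i^*$. Hence $\max\{y_i^*,y_i^\circ\}$ is a maximizer.
\end{proof}

\begin{theorem}[Individual Rationality]
In all three auctions, a truthful winner is paid at least her cost, for every outcome of the random choices.
\end{theorem}
\begin{proof}
In Auction 1 the payment is a weighted average of numbers in $[c_i,\delta]$. In Auction 2 it is $t_i\ge b_i$. In Auction 3 the objective maximized by $y_i$ is zero at $y=0$, so $\min\{My_i,Q_i(y_i)\}\ge c_iy_i$.
\end{proof}

\begin{theorem}[Computational Complexity]
All three auctions run in time polynomial in the length of the input.
\end{theorem}
\begin{proof}
For $x\ge0$, deficits are at most $\eta n$. On this range $\phi$ has $O(\eta n/\xi)$ pieces, with slopes of polynomial bit length. So $\LP(w)$, the values $G_i(s)$ for $s\ge0$, and $y_i^\circ$ are given by linear programs of polynomial size. So is
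\[
\widehat G_i(s)=\min_{s'\ge s}\{G_i(s')+\delta(s'-s)\},
\]
which satisfies $-\widehat G_i'=\min\{-G_i',\delta\}$ almost everywhere. As $\pi$ has $O(\xi^{-1}\ln(1/\xi))$ pieces, $R_i(x_i)$ is an explicit linear combination of polynomially many values of $\widehat G_i$. The remaining steps are covered by Lemma \ref{lem:round}.
\end{proof}

The next lemma limits the number of low bidders who are offered the top price in Auction 2.

\begin{lemma}\label{lem:prune}
Let $w_i=1$ and $1\le K\le\delta$. Let $x$ be optimal for $\LP(w)$ and $x'$ for $\LP(w^{i\to K})$. If $x_i'>0$, then $x_i\ge\ln K-2$.
\end{lemma}
\begin{proof}
The claim is clear if $x_i=\eta$, so let $x_i<\eta$. Both programs have the same function $G_i$. Optimality of $x'$ gives $G_i(0)-G_i(x_i')\ge Kx_i'$, so convexity gives $G_i(-1)-G_i(0)\ge K$. By monotonicity and Lemma \ref{lem:lp}(c),
\[
K\le G_i(-1)-G_i(x_i)\le e^{3\xi}e^{x_i+1}\le e^{x_i+2}.\qedhere
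\]
\end{proof}

\begin{theorem}[Approximation Bound]\label{thm:main}
For costs in the public range $[1,\delta]$ and arbitrary demands, Auctions 1, 2 and 3 have the ratios
\begin{align*}
\rho_1&=(e^{4\xi}\kappa+\xi\delta)\,\eta=\frac{\delta-1}{\ln\delta}\big(\ln(\delta\theta)+O(\ln\lambda)\big),\\
\rho_2&=\Big((1+\xi)K+\frac{\delta}{\ln K-2}\Big)\eta\ \text{ if }\delta\ge10^4,\qquad \rho_2=(1+\xi)\delta\eta\ \text{ otherwise},\\
\rho_3&=\frac{(1+1/\ell)\,\delta}{\ln(1+\delta/(e\ell))}\,\eta .
\end{align*}
All three are $O(\Lambda)$ with an absolute constant. Moreover, $\rho_1=(1+o(1))\Lambda$ as $\delta\theta\to\infty$. Both $\rho_2$ and $\rho_3$ are $(1+o(1))\Lambda$ as $\delta\to\infty$, uniformly in $\theta$.
\end{theorem}
The proof is in Appendix \ref{app:main}.

We now return to the objectives of \cite{lepa}. Let $m=\max_iq_i/\gamma$ and
\[
P=\sum_{i\in S}(p_i-q_i/\gamma),\qquad P^*=\min_{O\text{ feasible}}\sum_{i\in O}(c_i-q_i/\gamma).
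\]
No feasible, individually rational outcome has queue-adjusted payment below $P^*$.

\begin{corollary}\label{cor:long}
Take any of the three auctions, with its ratio $\rho$ and its notion of truthfulness.
\begin{enumerate}
\item[(a)] With the queue rule, the auction is truthful within the slot, and
\[
\E P\le\rho\,(P^*+mn).
\]
Also $\E P\le(\rho+\delta)c(O)-\sum_{i\in O}q_i/\gamma$ for every feasible $O$.
\item[(b)] Fix any sequence of slot instances on $\mathcal U$ and any horizon $T$. With the schedule rule, every PU is selected at least $DT$ times. True reports maximize a PU's total utility against every fixed sequence of reports of the others. The expected total payment is at most $\rho+\delta$ times the least total cost of an offline schedule that meets the accuracy and participation requirements.
\end{enumerate}
\end{corollary}
\begin{proof}
The outcome of a forced PU does not depend on her report, and the other PUs face the original auction. This gives truthfulness within a slot.

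(a) We have $\E P\le\rho\,\OPT+\sum_i\min\{0,\delta-q_i/\gamma\}$. The last sum is nonpositive and $\OPT\le P^*+mn$, which gives the first bound. The sum is also at most $\sum_{i\in O}(\delta-q_i/\gamma)$, and $|O|\le c(O)$, which gives the second.

(b) Exactly $\lceil DT\rceil$ slots are forced, and no report affects a later slot. The offline cost is at least the sum of the slot optima, and also at least $n\lceil DT\rceil$. The expected payment is at most $\rho$ times the first quantity plus $\delta$ times the second.
\end{proof}

\section{Performance Limits}\label{sec:limits}
Call an auction \emph{admissible} if it runs in polynomial time, always selects a feasible set, and is truthful and individually rational in expectation. Our lower bounds hold even for known capabilities and unit demands. They rest on the following link between payments and selections.

\begin{lemma}\label{lem:transfer}
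Let $\tau$ be the least size of a feasible set. Let $Z$ contain each PU independently with probability $s>0$. Give the PUs in $Z$ cost $\delta$ and the others cost $1$. The output $S$ of an admissible auction with ratio $\rho$ satisfies
\[
\E|S\cap Z|\le\frac s\delta\,\rho\,(1+s\delta)\,\tau .
\]
\end{lemma}
\begin{proof}
Fix the other costs. Let $y(c)$ and $p(c)$ be the winning probability and expected payment of PU $i$ when her cost is $c$. Individual rationality gives $p(\delta)\ge\delta y(\delta)$. Truthfulness gives $y(1)\ge y(\delta)$ and $p(1)-y(1)\ge p(\delta)-y(\delta)$. Hence
\begin{equation}\label{eq:rent}
p(1)\ge p(\delta)\ge\delta y(\delta).
\end{equation}
By independence, her overall expected payment is at least $(\delta/s)\Pr[i\in S\cap Z]$. Sum over $i$ and use $\E\,\OPT\le(1+s\delta)\tau$.
\end{proof}

\begin{lemma}\label{lem:hard}
Fix an integer $h\ge4$, a rational $\beta\in(0,1/8]$ and an integer $\theta\ge20h\beta^{-4h}$. There is a randomized polynomial-time reduction from an NP-hard problem that outputs an integer $N$ and a unit-demand instance with $N/2\le n\le2N$ and all $|\Gamma_i|\le\theta$. With probability at least $0.9$, the following hold.
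\begin{itemize}
\item In the YES case, some feasible set has at most $4N/h$ PUs.
\item In the NO case, every feasible set omits fewer than $2\beta N$ PUs.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{app:hard}.

\begin{theorem}[Optimal Order]\label{thm:order}
Assume NP $\not\subseteq$ BPP. For every fixed rational $\delta\ge1$ and integer $\theta\ge1$, every admissible auction has ratio at least $\Lambda/2000$.
\end{theorem}
\begin{proof}
Let $h=\lfloor\ln\theta/(10\ln(e\delta))\rfloor$. By \eqref{eq:Lambda}, $\Lambda\le2\delta(10h+11)$.

Suppose $h\le3$, so that $\Lambda\le82\delta$. Take one task and two PUs. At costs $(\delta,\delta)$, one of them wins with probability at least $1/2$. Lower her cost to $1$. By \eqref{eq:rent} she is paid at least $\delta/2$ in expectation, while $\OPT=1$. So the ratio is at least $\Lambda/164$.

Suppose $h\ge4$, so that $\Lambda\le26h\delta$. Put $\beta=1/(8\delta)$. Then
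\[
20h\beta^{-4h}\le e^{1.1h}(e\delta)^{8.4h}\le(e\delta)^{10h}\le\theta,
\]
so Lemma \ref{lem:hard} applies. Assume that $\rho\le h\delta/64$, and run the auction on the resulting instance with the random costs of Lemma \ref{lem:transfer} and $s=1/\delta$. In the YES case,
\[
\E|S\cap Z|\le\frac{8\rho N}{h\delta^2}\le\frac N{8\delta}.
\]
In the NO case, $\E|S\cap Z|\ge n/\delta-2\beta N\ge N/(4\delta)$. Since $|S\cap Z|\le2N$, averaging $O(\delta^2)$ runs separates the two cases, which gives NP $\subseteq$ BPP. Hence $\rho>h\delta/64\ge\Lambda/1664$.
\end{proof}

\begin{theorem}[Optimal Leading Constant]\label{thm:constant}
Assume NP $\not\subseteq$ BPP, and let $\delta$ and $\theta$ be part of the input. Fix an integer $L\ge2$ and $\alpha\in(0,1)$. No admissible auction has ratio $(L-\alpha)\delta$ on all instances with sufficiently large $\delta$ and $\theta\le\delta^{L+\alpha}$. Consequently, for no constant $c<1$ does an admissible auction have ratio $c\Lambda$ for all $\theta$ and all sufficiently large $\delta$.
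\end{theorem}
\begin{proof}
It is NP-hard to approximate minimum vertex cover in $(L+1)$-uniform hypergraphs within any constant less than $L$ \cite{dgkr}. Let $H$ be such a hypergraph, with $\nu$ vertices and cover number $\tau_H\ge1$. Put
\[
\delta=\nu^{\lceil3L/\alpha\rceil},\qquad s=1/(\nu\delta),\qquad B=\nu^2\delta .
\]
Replace each vertex by a team of $B$ PUs. For every edge and every choice of one PU from each of its teams, create a unit-demand task that exactly those PUs can execute. The instance has polynomial size. It satisfies $\theta\le(\nu B)^L\le\delta^{L+\alpha}$ and $\tau\le B\tau_H$.

Run the supposed auction on the random costs of Lemma \ref{lem:transfer}. Let $V$ be the set of vertices whose whole team is selected. Then $V$ is a vertex cover, since otherwise some task would have no selected PU. As $sB=\nu$, the lemma gives $\E|S\cap Z|\le(L-\alpha)(\nu+1)\tau_H$. By the Chernoff bound, every team has at least $\nu-\nu^{2/3}$ members in $Z$, except with probability $\nu e^{-\nu^{1/3}/2}$. Hence
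\[
\E|V|\le\frac{\E|S\cap Z|}{\nu-\nu^{2/3}}+\nu^2e^{-\nu^{1/3}/2}\le(L-\alpha+o(1))\tau_H .
\]
By Markov's inequality, the best of constantly many runs is an $(L-\alpha/2)$-approximation with probability at least $2/3$. This gives NP $\subseteq$ BPP.

Finally, $\Lambda\le(L+1+\alpha+o(1))\delta$ on these instances. Taking $L$ large gives the last claim.
\end{proof}

Under the Unique Games Conjecture, the hardness factor used above rises from $L$ to $L+1$, for all $L\ge1$ \cite{kr}. The same proof then excludes the ratio $(L+1-\alpha)\delta$, while Theorem \ref{thm:main} achieves $(L+1+\alpha+o(1))\delta$. A proof of the conjecture was recently announced \cite{ugc}. None of our theorems relies on it.

\section{Conclusion}\label{sec:conclusion}
For costs in a public range $[1,\delta]$, and unless NP $\subseteq$ BPP, the best payment ratio of a truthful, individually rational, polynomial-time auction for the slot problem of \cite{lepa} is $\Theta\big(\delta(1+\ln\theta/\ln(e\delta))\big)$. It does not depend on the demands or on the number of PUs. Two questions remain open. We do not know the exact coefficient of $\ln\theta$ for a fixed $\delta>1$. We also do not know whether a deterministic auction can reach the optimal order with self-reported capabilities.

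\appendix
\section{Proof of Lemma \ref{lem:lp}}\label{app:lp}
(a) Intensity $\eta$ on $O$ and $0$ elsewhere makes all deficits nonpositive, and so has objective value $\eta w(O)$. The penalties at $x$ are nonnegative.

(b) Increasing $x_i$ cannot improve the objective. So the left derivatives of $\phi$ satisfy $\sum_{j\in\Gamma_i}\phi'_-(z_j)\le w_i$. By \eqref{eq:phi}, the tasks with $z_j>0$ contribute at most $e^\xi w_i\theta/\xi$ to $\sum_{j\in\Gamma_i}e^{z_j^+}$. The other tasks contribute at most $\theta\le w_i\theta$. Finally, $e^\xi+\xi\le e^{2\xi}$.

(c) Lower $x_i$ by $h$ and keep all other intensities. By \eqref{eq:phi} and (b),
\[
G_i(x_i-h)-G_i(x_i)\le\sum_{j\in\Gamma_i}\int_0^h\phi'(z_j+t)\,dt
\le\frac{\xi e^\xi}{\theta}(e^h-1)\sum_{j\in\Gamma_i}e^{z_j^+}\le e^{3\xi}w_i(e^h-1).
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:round}}\label{app:round}
(a) Put $s_0=\ln(1/\xi)>1$, $A=\{i:\pi(x_i)=1\}$ and $g_j=\eta-z_j^+$. Every $i\notin A$ has $x_i<s_0<\eta$. Lemma \ref{lem:lp}(b) and $e^\eta\ge e^3\delta\theta/\xi^2$ therefore give
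\begin{equation}\label{eq:small}
\sum_{j\in\Gamma_i}e^{-g_j}\le\xi\qquad(i\notin A).
\end{equation}

Call task $j$ \emph{open} if $r_j'=r_j-|A\cap N_j|\ge1$. For an open task, $N_j\setminus A$ is nonempty because $\mathcal U$ is feasible. So \eqref{eq:small} gives $s_0\le g_j\le\eta$. Since intensities are at most $\eta$,
\begin{equation}\label{eq:mass}
\mu_j:=\sum_{i\in N_j\setminus A}x_i\ \ge\ \eta(r_j'-1)+g_j\ \ge\ s_0r_j'.
\end{equation}
The numbers $x_i/s_0$ for $i\in N_j\setminus A$ lie in $[0,1]$ and sum to at least $r_j'$. Hence at least $r_j'$ of these PUs have $x_i>0$. Let $Y_j$ consist of the $r'_j$ such PUs with the least $\omega_i$. Then
\begin{equation}\label{eq:repair}
\omega(Y_j)\le\sum_{i\in N_j\setminus A}\omega_ix_i/s_0\le\sum_{i\in N_j\setminus A}\omega_ix_i .
\end{equation}

Draw each $i\notin A$ independently with probability $\psi(x_i)<1$. Let $X_j$ count the drawn members of $N_j$. We claim that every open task satisfies
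\begin{equation}\label{eq:fail}
\Pr[X_j<r_j']\le e^{-g_j}.
\end{equation}
If $r_j'=1$, then \eqref{eq:psi} bounds the probability by $e^{-\mu_j}\le e^{-g_j}$. Let $r_j'\ge2$ and $t=\xi/4$. As $e^{x_i}\le1/\xi$, we have $t(e^{x_i}-1)\le tx_ie^{x_i}\le x_i/4$. So
\[
\E\,t^{X_j}\le\prod_{i\in N_j\setminus A}e^{-x_i}\big(1+t(e^{x_i}-1)\big)\le e^{-3\mu_j/4}.
\]
By \eqref{eq:mass} and $g_j\le\eta(r_j'-1)$, we have $3\mu_j/4\ge g_j+\eta(r_j'-1)/2$. Also $e^{\eta/2}\ge4/\xi=1/t$. Markov's inequality now gives $\Pr[X_j\le r_j'-1]\le t^{-(r_j'-1)}e^{-3\mu_j/4}\le e^{-g_j}$, which proves \eqref{eq:fail}.

Let $S$ consist of $A$, the drawn PUs, and $Y_j$ for every open $j$ with $X_j<r_j'$. This set is feasible and lies in the support of $x$. Its weight is at most
\[
W=\omega(A)+\sum_{i\text{ drawn}}\omega_i+\sum_{j\text{ open}}\mathbf 1[X_j<r_j']\,\omega(Y_j).
\]
By \eqref{eq:small}, \eqref{eq:repair} and \eqref{eq:fail},
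\[
\E W\le\omega(A)+\sum_{i\notin A}\omega_i\big(\psi(x_i)+\xi x_i\big)=\sum_i\omega_i\pi(x_i).
\]
Each $X_j$ is a sum of independent indicators, so conditional expectations of $W$ can be computed exactly by dynamic programming. Fixing the draws in the support of $x$ one at a time, without increasing the conditional expectation, proves (a).

(b) The decomposition of Carr and Vempala \cite{cv} takes a vector $\bar y\ge0$ and a polynomial-time algorithm that, for every $\omega\ge0$, finds a feasible $S$ with $\omega(S)\le\omega\cdot\bar y$. It returns in polynomial time an explicit distribution on feasible sets whose marginals $y_i'$ are at most $\bar y_i$. (The dual of the decomposition problem is to minimize $\omega\cdot\bar y+u$ subject to $\omega(S)+u\ge1$ for all feasible $S$ and $\omega,u\ge0$. The algorithm separates every point of value below $1$, so the ellipsoid method applies.)

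By (a), we may use this with $\bar y_i=\pi(x_i)$. Sample from the distribution, and then add each unselected $i$ with probability $(y_i-y_i')/(1-y_i')$. Supersets of feasible sets are feasible. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
All reports are true in this proof.

\medskip\noindent\emph{Auction 1.} PU $i$ receives $R_i(x_i)$ in expectation. Let $t=\delta/c_i\in[1,\delta]$.

If $x_i\le\ln t$, then $x_i<\eta$. Since $\pi'\le1+\xi$ and $(e^s-1)/s$ is increasing, Lemma \ref{lem:lp}(c) gives
\[
R_i(x_i)\le(1+\xi)\big(G_i(0)-G_i(x_i)\big)\le e^{4\xi}c_i(e^{x_i}-1)\le e^{4\xi}\kappa(t)c_ix_i .
\]
If $x_i>\ln t$, then $(1-e^{-x_i})/x_i\le\kappa(t)/t$, because $(1-e^{-s})/s$ is decreasing. By \eqref{eq:psi},
\[
R_i(x_i)\le\delta\pi(x_i)\le(1+\xi)\delta(1-e^{-x_i})+\xi\delta x_i\le(1+\xi)\kappa(t)c_ix_i+\xi\delta x_i .
\]
As $\kappa(t)\le\kappa$ and $c_i\ge1$, both cases give $R_i(x_i)\le(e^{4\xi}\kappa+\xi\delta)c_ix_i$. Summing over $i$ and using Lemma \ref{lem:lp}(a) gives $\rho_1$. Since $\delta\le\kappa\ln(e\delta)\le\kappa\lambda$, we have $\rho_1=\kappa\eta(1+O(1/\lambda))=\kappa(\ln(\delta\theta)+O(\ln\lambda))$.

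\medskip\noindent\emph{Auction 2.} For any weights $w\le c$, Lemmas \ref{lem:lp}(a) and \ref{lem:round}(a) give
\begin{equation}\label{eq:det}
\sum_iw_ix_i\le\eta\,\OPT,\qquad w(C(w))\le(1+\xi)\eta\,\OPT,
\end{equation}
where $x$ is the computed optimum of $\LP(w)$. Taking $w=(1,\dots,1)$ settles the case $\delta<10^4$. Otherwise the weights of Step 1 satisfy $w\le c$, and there are three kinds of winners.
\begin{itemize}
\item A winner with $c_i>K$ has $t_i=\delta$, so $i\in C(w)$. She is paid $(\delta/K)w_i\le Kw_i$.
\item A winner with $c_i\le K$ and $i\notin C(w^{i\to K})$ lies in $C(w)$. She is paid $Kw_i$.
\item A winner with $c_i\le K$ and $i\in C(w^{i\to K})$ is paid $\delta$. She has positive intensity in an optimum of $\LP(w^{i\to K})$, so $x_i\ge\ln K-2>0$ by Lemma \ref{lem:prune}.
\end{itemize}
By \eqref{eq:det}, the first two kinds receive at most $(1+\xi)K\eta\,\OPT$ in total. There are at most $\eta\,\OPT/(\ln K-2)$ winners of the third kind. This gives $\rho_2$.

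\medskip\noindent\emph{Auction 3.} Let $\bar p_i=\min\{My_i,Q_i(y_i)\}\le M$ be the expected payment of PU $i$. If $y_i=y_i^*$, then $\bar p_i\le Q_i(y_i^*)$. If $y_i=y_i^\circ$, then
\[
(M-\delta)y_i^\circ\le Q_i(y_i^\circ)-c_iy_i^\circ\le Q_i(y_i^*)-c_iy_i^*\le Q_i(y_i^*),
\]
so $\bar p_i\le My_i^\circ\le(\ell+1)Q_i(y_i^*)$. Moreover, $Q_i(y_i^*)\le(1+\xi)(G_i(0)-G_i(x_i))$. Put $J=e(\ell+1)$. Lemma \ref{lem:lp}(c), $4\xi\le1$ and $c_i\ge1$ give
\[
\bar p_i\le c_i\min\{M,\ J(e^{x_i}-1)\}.
\]
This also holds when $x_i=\eta$, because then $J(e^{x_i}-1)\ge M$.

The convex function $J(e^s-1)$ vanishes at $0$ and reaches $M$ at $s_1=\ln(1+M/J)$. Hence $\min\{M,J(e^s-1)\}\le Ms/s_1$ for all $s\ge0$. As $M/J=\delta/(e\ell)$, Lemma \ref{lem:lp}(a) gives $\rho_3$.

\medskip\noindent\emph{Asymptotics.} The quotient $\eta/\ln(e\delta\theta)$ is bounded, and it tends to $1$ as $\delta\theta\to\infty$. The quotients $\rho_2/(\kappa\eta)$ and $\rho_3/(\kappa\eta)$ are bounded for bounded $\delta$, and they tend to $1$ as $\delta\to\infty$, uniformly in $\theta$. \qed

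\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}
Apart from $h,\beta,\theta,N$, the notation of this appendix is local. A function $F$ on a product probability space has the Efron--Stein decomposition $F=\sum_JF_J$. Write
\[
\Inf_\sigma^{\le k}(F)=\sum_{J\ni\sigma,\,|J|\le k}\|F_J\|_2^2 .
\]
We use two published results.

\medskip\noindent\textbf{Fact A} (2-to-1 Games Theorem \cite{dkkms,kms}). For every $\zeta>0$ there is an $R$ for which the following is NP-hard. The input is a distribution on the edges $e=(u,v)$ of a bipartite graph, with a 2-to-1 map $\Pi_e:[2R]\to[R]$ for each edge. A labeling satisfies $e$ if $\Pi_e$ maps the label of $v$ to the label of $u$. One must distinguish the case in which some labeling satisfies edges of mass at least $1-\zeta$ (YES) from the case in which every labeling satisfies mass at most $\zeta$ (NO).

\medskip\noindent\textbf{Fact B.} For every $\varepsilon>0$ there are $k$ and $\tau_0>0$ such that the following holds for all $R$. Let $(z_\sigma,z'_\sigma)$, $\sigma\in[R]$, be independent uniform pairs of distinct elements of $\{0,1,2\}$. If $F,F':\{0,1,2\}^R\to[0,1]$ satisfy $\min\{\Inf^{\le k}_\sigma(F),\Inf^{\le k}_\sigma(F')\}<\tau_0$ for all $\sigma$, then
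\[
\E[F(z)F'(z')]\ge(\E F\cdot\E F')^2-\varepsilon .
\]

Fact B follows from \cite[Theorem 3.1]{dmr}, applied to the random walk on a triangle, whose nontrivial eigenvalues have modulus $1/2$. That theorem bounds the expectation below, up to $\varepsilon$, by the probability that two $\frac12$-correlated standard Gaussians lie in opposite half-lines of measures $\E F$ and $\E F'$. By reverse hypercontractivity \cite{borell} with both exponents $1/2$, this probability is at least $(\E F\cdot\E F')^2$.

\medskip\noindent\emph{Parameters.} Put $p=2/h$, $B=\lceil4\beta^{-4h}\rceil$ and $\varepsilon=\beta^{4h}/4$. Take $k,\tau_0$ from Fact B. Take a game from Fact A with
\[
\zeta\le\min\{\varepsilon(\tau_0/4k)^2,\ 1/(40hB)\}.
\]

\medskip\noindent\emph{Step 1: a distribution on tuples.} Consider an $h\times2$ block of independent bits, each equal to $1$ with probability $p$. Both columns are nonzero with probability at least $(1-e^{-2})^2>2/3$. So we can couple the block with a uniform symbol in $\{0,1,2\}$ in such a way that both columns are nonzero whenever the symbol is nonzero. Let $\nu_0,\nu_1,\nu_2$ be the laws of the block given the symbol.

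A \emph{point} is a pair $a=(v,y)$, where $v$ has positive probability and $y\in\{0,1\}^{2R}$. Its mass $\mu(a)$ is the probability of $v$ times the $p$-biased probability of $y$. Let $\mathcal V$ be the set of points. Sample a tuple of $2h$ points as follows.
\begin{enumerate}
\item Sample $u$ from its marginal. Sample edges $e=(u,v)$ and $e'=(u,v')$ independently given $u$.
\item Sample $z,z'$ as in Fact B.
\item Sample an $h\times2R$ matrix $X$ whose block of columns $\Pi_e^{-1}(\sigma)$ has law $\nu_{z_\sigma}$, independently over $\sigma$. Sample $X'$ from $e'$ and $z'$ in the same way, independently.
\item Output $(v,y)$ for the $h$ rows $y$ of $X$, and $(v',y)$ for the $h$ rows $y$ of $X'$.
\end{enumerate}
Given only $e$, the entries of $X$ are independent $p$-biased bits, and likewise for $e'$ and $X'$. So each position of the tuple has law $\mu$.

\medskip\noindent\emph{Step 2: the YES case.} Take a labeling that satisfies mass at least $1-\zeta$. Let $\mathcal C$ be the set of points $(v,y)$ for which $y$ has a $1$ at the label of $v$. Then $\mu(\mathcal C)=p$. Suppose that $e$ and $e'$ are both satisfied, and let $\sigma$ be the label of $u$. One of $z_\sigma,z_\sigma'$ is nonzero, so the tuple meets $\mathcal C$. Hence a tuple misses $\mathcal C$ with probability at most $2\zeta$.

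\medskip\noindent\emph{Step 3: the NO case.} We claim that every $f:\mathcal V\to[0,1]$ with $\E_\mu f\ge\beta$ satisfies
\begin{equation}\label{eq:sound}
\E\prod_{l=1}^{2h}f(a_l)\ge\beta^{4h}/2
\end{equation}
for the random tuple $(a_1,\dots,a_{2h})$.

Let $\beta_v$ be the $p$-biased mean of $f(v,\cdot)$. Let $W_v(X)$ be the product of $f(v,y)$ over the rows $y$ of $X$, viewed as a function of $2R$ independent columns. Let $F_e(z)=\E[W_v(X)\mid e,z]$. Then $\E F_e=\beta_v^h$, and the left side of \eqref{eq:sound} equals $\E[F_e(z)F_{e'}(z')]$.

For $I\subseteq[2R]$, the function $\E[(W_v)_I\mid e,z]$ depends only on the coordinates in $\Pi_e(I)$ and has mean zero in each of them. So $(F_e)_J$ is the conditional expectation of $\sum_{I:\Pi_e(I)=J}(W_v)_I$. Conditional expectation does not increase the norm, and $|I|\le2|J|$ in this sum. Therefore
\begin{equation}\label{eq:inf}
\Inf_\sigma^{\le k}(F_e)\le\sum_{l\in\Pi_e^{-1}(\sigma)}\Inf_l^{\le2k}(W_v).
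\end{equation}
Let $L_v=\{l:\Inf_l^{\le2k}(W_v)\ge\tau_0/2\}$. These influences sum to at most $2k$, so $|L_v|\le4k/\tau_0$. Call $(e,e')$ \emph{bad} if $F_e,F_{e'}$ violate the hypothesis of Fact B. By \eqref{eq:inf}, a bad pair has $\Pi_e(L_v)\cap\Pi_{e'}(L_{v'})\ne\emptyset$.

Label each $v$ by a random element of $L_v$. Label each $u$ by sampling an edge $e'=(u,v')$ and applying $\Pi_{e'}$ to a fresh random element of $L_{v'}$. Use arbitrary labels when a list is empty. The expected satisfied mass is at least $\Pr[\text{bad}]\,(\tau_0/4k)^2$. It is at most $\zeta$, so $\Pr[\text{bad}]\le\varepsilon$. Fact B and Jensen's inequality now give
\[
\E[F_e(z)F_{e'}(z')]\ge\E_u\big(\E[\beta_v^{2h}\mid u]\big)^2-2\varepsilon\ge\beta^{4h}-2\varepsilon,
\]
which is \eqref{eq:sound}.

\medskip\noindent\emph{Step 4: the instance.} Let $N=|\mathcal V|\lceil h/\beta\rceil$, so that $N\ge32$. Replace each point $a$ by a team of $\lceil N\mu(a)\rceil$ PUs. There are between $N$ and $N+|\mathcal V|\le2N$ PUs. Create $BN$ unit-demand tasks independently. For each task, sample a tuple, and for each position choose an independent uniform member of that point's team. Exactly the chosen PUs can execute the task.

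In the YES case, the teams of $\mathcal C$ contain at most $pN+|\mathcal V|\le3N/h$ PUs. The expected number of tasks that they miss is at most $2\zeta BN\le N/(20h)$. With probability at least $0.95$ they miss at most $N/h$ tasks. Adding one PU for each missed task gives a feasible set of size at most $4N/h$.

In the NO case, let $I$ be a set of at least $2\beta N$ PUs, and let $f(a)$ be the fraction of team $a$ that lies in $I$. Then $\E_\mu f\ge(|I|-|\mathcal V|)/N\ge\beta$. By \eqref{eq:sound}, the probability that no task has all its PUs in $I$ is at most $\exp(-BN\beta^{4h}/2)\le e^{-2N}$. There are at most $4^N$ sets $I$. So, with probability at least $1-(4/e^2)^N>0.9$, every such set contains all PUs of some task.

Finally, delete every PU who belongs to more than $\theta$ tasks, together with all of her tasks. Since $\theta\ge4hB$, at most $2hBN/\theta\le N/2$ PUs are deleted. The remaining tasks are exactly those whose PUs all survive. In the YES case, the surviving part of the feasible set is still feasible. In the NO case, any $2\beta N$ or more survivors still include all PUs of some remaining task, so a feasible set cannot omit them all. \qed

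\end{document}
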